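# A Newton Method for L¹ Data Fitting with Smoothing Operators: Global Rates without Dual Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tikhonov regularization with an $L^1$ data fitting term on a bounded domain in $\mathbb R^n$. The semismooth Newton method of Clason, Jin, and Kunisch converges locally, and its limit solves a regularized dual problem. Assuming that the forward operator maps $L^2$ boundedly into a Hölder space $C^\mu$, we construct a Newton method that needs no initial guess and approximates the minimizer of the original functional. For any fixed $\gamma<5+4\mu/n$ and arbitrary data, it reduces the duality gap to $O(k^{-\gamma})$ with $k$ linear systems. The method combines a cellwise adaptive smoothing of the $L^1$ norm with an inertial dual variable. We also show that no deterministic method that accesses the operator only through such linear systems attains an exponent above $5+8\mu/n$ uniformly over this class of operators.

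**Key words.** $L^1$ data fitting, Newton method, global convergence rate, adaptive smoothing, path-following, oracle complexity

**AMS subject classifications.** 65J22, 49M15, 49M29, 90C60

## 1. Introduction

A standard approach to a linear inverse problem $Kx=y$ with impulsive noise is to solve

$$
(\mathcal P)\qquad \min_{x\in L^2}\ \Big\{\mathcal J_\alpha(x)=\|Kx-y\|_{L^1}+\frac\alpha2\|x\|_{L^2}^2\Big\}.
$$

Here $\Omega\subset\mathbb R^n$ is a bounded domain, $K$ is a bounded linear operator on $L^2=L^2(\Omega)$, $y\in L^2$, and $\alpha>0$. We denote the unique minimizer by $x_\alpha$.

Clason, Jin, and Kunisch [6] pass to the dual problem, add an $H^1$ term with weight $\beta>0$, and penalize the constraint $|p|\le1$ with weight $c<\infty$. Each step of their semismooth Newton method solves

$$
(\alpha^{-1}KK^*+B)p=g,\qquad B=-\beta\Delta+c\chi_{\mathcal A}, \tag{1.1}
$$

where $\mathcal A$ is the current active set. They prove superlinear convergence to the solution of the regularized dual problem from sufficiently close starting points [6, Thm. 3.5]. The radius of convergence is not quantified, and the limit $\beta\to0$ is treated without a rate. The theorem therefore does not bound the number of linear systems needed to approximate $x_\alpha$. Our aim is to obtain such a bound, counting systems of the form

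$$
(\alpha I+K^*WK)u=w,\qquad W=W^*\ge0. \tag{1.2}
$$

If $B$ is invertible, (1.1) takes this form with $W=B^{-1}$ and $u=K^*p/\alpha$.

Semismooth Newton methods in function space [8] have since been globalized [17] and equipped with global rates [1]. These results require a Lipschitz continuous gradient, which $(\mathcal P)$ lacks. For unregularized obstacle problems, iteration counts can grow under mesh refinement [16].

To compare the bounds that do apply to $(\mathcal P)$, say that a method has *exponent* $\gamma$ if its error in $\mathcal J_\alpha$ is $O(k^{-\gamma})$ after $k$ steps. Accelerated first order methods have exponent $2$ [15]. For discrete regression problems, faster methods based on (1.2) use reweighting [7], higher order acceleration [4], or ball acceleration [5]. If $K$ maps into $L^\infty$, the last technique yields exponent $3$ up to logarithms. The interior point method of Lee and Sidford [11] needs about $\sqrt{\operatorname{rank}K}$ systems. For $K$ mapping into $H^m$, this suggests exponent $4m/n$ after truncation of the singular values, with additional logarithmic dependence on the number of data points.

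We make two contributions. First, if $K$ maps into $C^\mu$, we attain every exponent below $5+4\mu/n$ in function space (Theorem 2.1). For $K$ mapping into $H^m$ with $m>n/2$ on a Lipschitz domain, this gives every exponent below $3+4m/n$. To our knowledge these rates are new. Compared with [6, Thm. 3.5], the good starting point and the parameters $\beta$ and $c$ are no longer needed. In return we use a different iteration, assume that $K$ is smoothing, and obtain an algebraic rate. Second, we show that for deterministic methods based on (1.2), a uniform rate can only be algebraic, with exponent at most $5+8\mu/n$ (Theorem 5.1).

Several ingredients have known origins. Our smoothing is a matrix version of Huber's concomitant scale [10], and its optimality condition resembles that of Lewis weights [12, 11]. Changing barrier weights to allow longer steps is an idea of Mądry [13]. The iteration combines inertia with Hessian damping in the spirit of [2]. The third derivative bounds are of the type introduced in [3], and Lemma 3.2 is a weighted relative of [9, Lem. 3.2]. The lower bound uses a resisting oracle [14].

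Section 2 states the main result and introduces the smoothing. Section 3 analyzes one Newton step, and section 4 chooses the parameters by path-following. Section 5 contains the lower bound and examples. Two technical proofs are given in the appendices.

## 2. Duality gap and adaptive smoothing

### 2.1. Main result

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. For $\mu>0$, put $\ell=\lceil\mu\rceil-1$ and $C^\mu=C^{\ell,\mu-\ell}(\mathbb R^n)$. Let $\|K\|_\mu$ be the norm of $K$ as an operator from $L^2$ to the restrictions of $C^\mu$ functions to $\Omega$.

For $|p|\le1$ and $r=y-Kx$, the duality gap is

$$
\mathcal G(x,p)=\mathcal J_\alpha(x)+\frac1{2\alpha}\|K^*p\|^2-\langle p,y\rangle=\frac\alpha2\|x-\alpha^{-1}K^*p\|^2+\int_\Omega(|r|-rp).
$$

Since $\mathcal G(x_\alpha,p)\ge0$ and $\mathcal J_\alpha$ is strongly convex,

$$
\frac\alpha2\|x-x_\alpha\|^2\le\mathcal J_\alpha(x)-\mathcal J_\alpha(x_\alpha)\le\mathcal G(x,p). \tag{2.1}
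$$

**Theorem 2.1.** *Let $\mu>0$ and $0<\gamma<\gamma_*:=5+4\mu/n$. There is a constant $C=C(\Omega,\mu,\gamma)$ with the following property. For every $K$ with $\|K\|_\mu<\infty$, every $\alpha>0$, $y\in L^2$, and $k\ge1$, Algorithm 2 returns a pair $(x^k,p^k)$ with $|p^k|\le1$ and*

$$
\mathcal G(x^k,p^k)\le C\Big(\frac{\|K\|_\mu^2}{\alpha}+\|y\|_{L^1}\Big)k^{-\gamma}.
$$

*The algorithm solves at most $k$ systems of the form (1.2) and applies $K$ and $K^*$ a total of $O(k)$ times.*

The proof is completed in section 4. By (2.1), $\|x^k-x_\alpha\|=O(k^{-\gamma/2})$. Restarting with doubled $k$ produces a single sequence with the same rate.

The algorithm takes $\|K\|_\mu$ as input; an upper bound may replace it both there and in the estimate. Its remaining operations are pointwise evaluations, integrals, scalar line searches, and convex minimizations of fixed dimension that do not involve $K$. All operations are assumed exact.

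In sections 2–4 and the appendices we take $\alpha=1$, which is achieved by replacing $x$ with $\sqrt\alpha\,x$ and $K$ with $K/\sqrt\alpha$. We write $L=\|K\|_\mu$ for the rescaled operator. From now on, $c$ and $C$ are positive constants depending only on $\Omega$, $\mu$, and the exponent $\nu$ below.

### 2.2. Smoothing of the $L^1$ norm

Fix $\nu\ge2$. Let $\Phi$ be the even function with

$$
\Phi''(z)=c_\nu(1+z^2)^{-\nu},\qquad \Phi(z)-|z|\to0\quad(|z|\to\infty),
$$

where $c_\nu$ is chosen so that $\Phi'(\infty)=1$. Then $\Phi(z)\ge|z|$ and

$$
\varpi(z):=\Phi(z)-z\Phi'(z)=\frac{c_\nu}{2\nu-2}(1+z^2)^{1-\nu}.
$$

For $0<h\le1$, intersect $\Omega$ with the cubes of a grid of width $h$. The intersections $T$ of positive measure are called cells, and there are at most $Ch^{-n}$ of them. Let $P=(P_1,\dots,P_d)^\top$ be a basis of the polynomials of degree at most $\ell$. For a smoothing level $\lambda>0$ and $r\in L^1$, set

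$$
\Psi_T(r)=\min_{A=A^\top\succ0}\ \int_T|AP|\,\Phi\Big(\frac{r}{|AP|}\Big)-\lambda h^n\log\det A. \tag{2.2}
$$

With the minimizing $d\times d$ matrix $A$, define on $T$

$$
M=M(r)=|AP|,\qquad \psi(r)=\Phi'(r/M),\qquad \kappa=\kappa(r)=\Phi''(r/M)/M,
$$

and put $[\varphi]_T^2=\int_T\kappa\varphi^2$. Thus $M$ is a local smoothing width adapted to the residual. We also set

$$
\Lambda=2+\big(\|r\|_{L^1}/(\lambda h^n)\big)^{1/(\nu-1/2)}.
$$

**Lemma 2.2.** *The minimizer in (2.2) exists and is unique. The functional $\Psi_T$ is convex, is smooth with respect to perturbations in $L^\infty(T)$, and has gradient $\psi$. On each cell the following hold.*

1. *$M\ge c\lambda$, $\ \int_T\kappa(M+|r|)^2\le C\lambda h^n$, and $\int_T(|r|-r\psi)\le d\lambda h^n$.*
2. *$c[\varphi]_T^2\le\Psi_T''[\varphi,\varphi]\le[\varphi]_T^2$.*
3. *$|M'[\varphi]|/M\le C(\lambda h^n)^{-1/2}[\varphi]_T\le C\|\varphi/M\|_\infty$.*
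4. *$|\Psi_T'''[\varphi_1,\varphi_2,\varphi_3]|\le C\|\varphi_1/M\|_\infty[\varphi_2]_T[\varphi_3]_T$.*
5. *$\|\pi/M\|_\infty^2\le C\Lambda(\lambda h^n)^{-1}[\pi]_T^2$ for all polynomials $\pi$ of degree at most $\ell$.*
6. *The width $\tilde M$ belonging to the same $r$ and a level $\tilde\lambda\le\lambda$ satisfies $\tilde M\le2dM$.*

The proof is in Appendix A. Since $\kappa\ge c/M$ where $|r|\le4M$, part 1 implies

$$
\int_{T\cap\{|r|\le4M\}}M\le C\lambda h^n. \tag{2.3}
$$

## 3. Solution by a damped Newton method

### 3.1. Inertial variable and merit function

Fix $h$, $\lambda$, and $\rho\in(0,1/2]$, and put

$$
\varepsilon=\rho\lambda,\qquad\theta=c_0^2\rho.
$$

The constant $c_0\le1/8$ is chosen in Lemma 3.1. A *state* is a pair $(x,a)$ with $x\in L^2$ and a measurable function $|a|\le1$. It determines

$$
\begin{gathered}
r=y-Kx,\qquad p=(1-\rho)a+\rho\psi(r),\qquad e=K^*p-x,\\
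s=1-|a|+\rho,\qquad N=c_0\rho M/s\le M,\qquad q=\max(-1,\min(1,r/N)).
\end{gathered}
$$

The function $q$ attains the maximum in the Huber majorant

$$
E_N(r)=\max_{|z|\le1}\Big\{zr+\frac N2(1-z^2)\Big\}.
$$

This majorant is nondecreasing in $N$, is at least $|r|$, and equals $|r|$ when $|r|\ge N$. Our merit function is

$$
V=\frac12\|e\|^2+(1-\rho)\int_\Omega(E_N(r)-ra)\ge0.
$$

Lemma 2.2(1) gives

$$
\mathcal G(x,p)\le V+C\varepsilon. \tag{3.1}
$$

When the residual changes by $v\in L^\infty$ during a time step $\vartheta\in(0,\theta]$, we update $a$ by

$$
a^+=a+\vartheta(q-a)+g(v),\qquad g(v)=\frac{1-|a|}4\,\frac{v}{\sqrt{(M+|r|)^2+v^2}}. \tag{3.2}
$$

Then $|a^+|\le1$, because $|g|\le(1-\vartheta)(1-|a|)$. A superscript $+$ will refer to the new state. Define

$$
G(v)=\rho\psi(r+v)+(1-\rho)g(v),\qquad W(v)=G'(v),\qquad|\varphi|_v^2=\langle W(v)\varphi,\varphi\rangle.
$$

The map $G$ is the gradient of a convex functional. On each cell, $W(v)$ is a multiplication operator plus an operator of rank at most $d(d+1)/2$. Moreover $0\le W(v)\le C/\lambda$ on $L^2$, by Lemma 2.2(1), (2).

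We measure the size of a step by

$$
D(v)=\langle G(v)-G(0),v\rangle=\int_0^1|v|_{\tau v}^2\,d\tau\ \ge\ c\int_\Omega\big(g(v)v+\rho\bar\kappa v^2\big), \tag{3.3}
$$

where $\bar\kappa=\int_0^1\kappa(r+\tau v)\,d\tau$. Integrating Lemma 2.2(3) shows that, on $T$ and for $\tau\in[0,1]$,

$$
\Big|\log\frac{M(r+\tau v)}{M}\Big|^2\le\frac{C}{\lambda h^n}\int_T\bar\kappa v^2\le\frac{C\,D(v)}{\varepsilon h^n}. \tag{3.4}
$$

We fix $c_1>0$ such that $D(v)\le c_1\varepsilon h^n$ implies $|M(r+\tau v)/M-1|\le1/16$ for all $\tau\in[0,1]$.

The next lemma, proved in Appendix B, controls the change of the Huber term.

**Lemma 3.1.** *There are constants $c_0\in(0,1/8]$ and $C_1$ such that, whenever $D(v)\le c_1\varepsilon h^n$, the function*

$$
Y=E_{N^+}(r+v)-E_N(r)-qv+\frac{\vartheta N}2(1-q^2)
$$

*satisfies $\int_\Omega Y\le D(v)/(4\vartheta)+C_1\vartheta\varepsilon$.*

We set $b=4(C_1+2)$.

### 3.2. The Newton step

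For a damping factor $t\in(0,1]$, we seek a velocity $u\in L^2$ that approximately solves

$$
F_t(u):=u-e-\theta(1-\rho)K^*(q-a)-t^{-1}K^*\big(G(-t\theta Ku)-G(0)\big)=0.
$$

The linearization at $u=0$ does not depend on $t$. Its operator

$$
H=I+\theta K^*W(0)K
$$

has the form (1.2). We write $\|\eta\|_H^2=\langle H\eta,\eta\rangle$.

**Algorithm 1. One Newton step.**

1. Solve $Hu^0=e+\theta(1-\rho)K^*(q-a)$.
2. If $D(-\theta Ku^0)\le b\theta^2\varepsilon$, set $t=1$. Otherwise choose $t\in(0,1)$ with $D(-t\theta Ku^0)=bt\theta^2\varepsilon$.
3. Iterate $u^{i+1}=u^i-H^{-1}F_t(u^i)$ until $\|F_t(u^i)\|^2\le\theta\varepsilon$, and call the result $u$.
4. Set $\vartheta=t\theta$, $v=-\vartheta Ku$, and $x^+=x+\vartheta u$. Define $a^+$ by (3.2).

Step 2 is well defined because $D(-t\theta Ku^0)/t$ is continuous in $t$ and tends to zero with $t$. The analysis depends on the quantity

$$
\Xi=\Lambda\Big(\frac{\theta^2}{h^n}+\frac{\theta^5L^2h^{2\mu}}{\varepsilon}\Big).
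$$

**Lemma 3.2.** *For all $\eta\in L^2$,*

$$
\|\theta K\eta/M\|_\infty^2\le\frac{C\,\Xi}{\theta\varepsilon}\|\eta\|_H^2.
$$

*Proof.* On each cell there is a Taylor polynomial $\pi$ with $|K\eta-\pi|\le CLh^\mu\|\eta\|$. Lemma 2.2(1) gives $M\ge c\lambda$, and hence $\int_T\kappa\le Ch^n/\lambda$. Applying Lemma 2.2(5) to $\pi$, we obtain

$$
\|K\eta/M\|_{L^\infty(T)}^2\le C\Lambda\Big(\frac{[K\eta]_T^2}{\lambda h^n}+\frac{L^2h^{2\mu}\|\eta\|^2}{\lambda^2}\Big).
$$

By Lemma 2.2(2), $\|\eta\|^2+c\theta\rho[K\eta]_T^2\le\|\eta\|_H^2$. Now insert $\lambda=\varepsilon/\rho$ and $\rho=\theta/c_0^2$. ∎

**Lemma 3.3.** *There is $c_2>0$ such that the following holds if $\Xi\le c_2$. Step 3 stops after at most $C+\log\|H\|$ iterations. Its result satisfies $D(v)\le c_1\varepsilon h^n$, and if $t<1$, also $D(v)\ge b\vartheta\theta\varepsilon/2$.*

*Proof.* Lemma 2.2(2), (4) and the inequality $|g''|\le2g'/M$ give

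$$
|\langle W'(w)[\varphi_1]\varphi_2,\varphi_3\rangle|\le C\|\varphi_1/M\|_\infty|\varphi_2|_w|\varphi_3|_w\quad\text{if }M(r+w)\ge M/2. \tag{3.5}
$$

The trilinear form on the left is symmetric.

Put $v^0=-\vartheta Ku^0$, $D_0=D(v^0)$, $\varrho=(D_0/\vartheta)^{1/2}$, and $\sigma=(b\Xi)^{1/2}$. Step 2 ensures $\varrho^2\le b\theta\varepsilon$, with equality if $t<1$. In particular

$$
D_0\le b\theta^2\varepsilon\le\sigma^2\varepsilon h^n.
$$

For small $\Xi$, (3.4) thus shows that $M(r+\tau v^0)\ge\frac{15}{16}M$ for $\tau\in[0,1]$.

We first compare the operators $W(\tau v^0)$. Apply (3.5) with $\varphi_1=\varphi_2=\theta K\eta$ and $\varphi_3=v^0$, integrate in $\tau$, and use Lemma 3.2. For $\tau\in[0,1]$ this yields

$$
\big|\,|\theta K\eta|_{\tau v^0}-|\theta K\eta|_0\big|\le C\|\theta K\eta/M\|_\infty D_0^{1/2}\le C\sigma\theta^{1/2}\|\eta\|_H. \tag{3.6}
$$

Note also that $|\theta K\eta|_0\le\theta^{1/2}\|\eta\|_H$.

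Next let $\|u-u^0\|_H\le\varrho$, and put $\varphi=-\vartheta K(u-u^0)$ and $v=v^0+\varphi$. Lemma 3.2 gives $\|\varphi/M\|_\infty\le C\sigma$. By Lemma 2.2(3) and continuity, the width remains at least $M/2$ on the segment from $\tau v^0$ to $\tau v$. Hence (3.5) and Gronwall's inequality give

$$
e^{-C\sigma}W(\tau v^0)\le W(\tau v)\le e^{C\sigma}W(\tau v^0),\qquad\tau\in[0,1]. \tag{3.7}
$$

Since $F_t'(u)=I+\theta K^*W(v)K$, estimates (3.6) and (3.7) imply

$$
|\langle(F_t'(u)-H)\eta,\eta\rangle|\le C\sigma\|\eta\|_H^2.
$$

For small $\Xi$, the map $u\mapsto u-H^{-1}F_t(u)$ is therefore $\frac12$-Lipschitz in the $H$-norm on this ball.

The initial residual is

$$
F_t(u^0)=-t^{-1}K^*\big(G(v^0)-G(0)-W(0)v^0\big).
$$

Taylor's formula, (3.5), and Lemma 3.2 give

$$
|\langle F_t(u^0),\eta\rangle|\le C\vartheta^{-1}\|\theta K\eta/M\|_\infty D_0\le C\sigma\varrho\|\eta\|_H.
$$

Thus all iterates satisfy $\|u^i-u^0\|_H\le C\sigma\varrho\le\varrho$, and $\|F_t(u^i)\|^2\le\|H\|\,4^{-i}\varrho^2$. This proves the bound on the number of iterations.

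Finally, for any iterate, (3.6) gives

$$
|\varphi|_{\tau v^0}\le Ct\theta^{1/2}\sigma\varrho\le C\sigma D_0^{1/2}.
$$

Combining this with (3.7) and the integral formula (3.3), we find $D_0/2\le D(v)\le2D_0$ for small $\Xi$. Both assertions about $D(v)$ follow. ∎

### 3.3. Decrease of the merit function

**Theorem 3.4.** *If $\Xi\le c_2$, then Algorithm 1 produces a state with*

$$
V^+\le\max\{V-\theta\varepsilon,\ b\varepsilon\}.
$$

*Proof.* Put $\hat x=x+u$ and $f=y-K\hat x=r+v/\vartheta$, and let $\xi=K^*p-\hat x$. We have

$$
p^+-p=\vartheta(1-\rho)(q-a)+G(v)-G(0).
$$

The definition of $F_t$ therefore gives $K^*p^+-\hat x=(1-t)\xi-tF_t(u)$. By convexity and the stopping rule,

$$
\|K^*p^+-\hat x\|^2\le(1-t)\|\xi\|^2+t\|F_t(u)\|^2\le(1-\vartheta)\|\xi\|^2+\theta\varepsilon. \tag{3.8}
$$

Consider

$$
\mathcal L(x,p)=\tfrac12\|x\|^2+\tfrac12\|K^*p\|^2-\langle p,y\rangle=\tfrac12\|e\|^2-\langle r,p\rangle.
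$$

For every $\tilde p$,

$$
\tfrac12\|K^*\tilde p\|^2-\langle\tilde p,y\rangle=\tfrac12\|K^*\tilde p-\hat x\|^2-\tfrac12\|\hat x\|^2-\langle\tilde p,f\rangle.
$$

Apply this to $p$ and $p^+$, and use (3.8) and $\|x^+\|^2\le(1-\vartheta)\|x\|^2+\vartheta\|\hat x\|^2$. The result is

$$
\mathcal L(x^+,p^+)\le(1-\vartheta)\mathcal L(x,p)-\langle f,p^+-(1-\vartheta)p\rangle+\theta\varepsilon. \tag{3.9}
$$

Now $V=\mathcal L+\int_\Omega\big((1-\rho)E_N(r)+\rho r\psi\big)$. The two additional terms satisfy the pointwise identities

$$
\begin{aligned}
r^+\psi^+-(1-\vartheta)r\psi-f\big(\psi^+-(1-\vartheta)\psi\big)&=-\frac{1-\vartheta}{\vartheta}(\psi^+-\psi)v,\\
E_{N^+}(r^+)-(1-\vartheta)E_N(r)-f\big(a^+-(1-\vartheta)a\big)&=Y-\frac{gv}\vartheta-rg.
\end{aligned} \tag{3.10}
$$

Write $g=\frac14(1-|a|)\varsigma$, so that $gv\ge\frac14(1-|a|)|r|\varsigma^2$. Using $|\varsigma|\le\varsigma^2/(4\vartheta)+\vartheta$ and $(1-|a|)|r|\le E_N(r)-ra$, we get

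$$
|rg|\le\frac{gv}{4\vartheta}+\frac\vartheta4\big(E_N(r)-ra\big).
$$

Multiply the identities (3.10) by $\rho$ and $1-\rho$, respectively, integrate, and add them to (3.9). Lemma 3.1 applies by Lemma 3.3, and $1-\vartheta\ge3/4$. Hence

$$
V^+\le\Big(1-\frac{3\vartheta}4\Big)V+(C_1+1)\theta\varepsilon-\frac{D(v)}{2\vartheta}.
$$

If $t<1$, the last term is at most $-b\theta\varepsilon/4$, so $V^+\le V-\theta\varepsilon$. The same conclusion holds if $t=1$ and $V\ge b\varepsilon/3$. In the remaining case $V^+\le b\varepsilon$. ∎

## 4. Choice of the parameters by path-following

The condition $\Xi\le c_2$ explains the rate. Apart from the factor $\Lambda$, it allows $h^n\approx\theta^2$ and $\varepsilon\approx\theta^5h^{2\mu}=\theta^{\gamma_*}$. By Theorem 3.4, however, $O(1/\theta)$ steps suffice only if $V$ is already of order $\varepsilon$. We therefore decrease $\varepsilon$ in stages, keeping $x$ and $p$ fixed at each transition.

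**Lemma 4.1.** *There is a constant $C_2\ge2$ with the following property. Let $\tilde\rho=\rho/C_2$ and $\tilde\lambda\le\lambda$, keep $h$ fixed, and set*

$$
\tilde a=\frac{p-\tilde\rho\,\tilde\psi(r)}{1-\tilde\rho},
$$

*where tildes refer to the new parameters. Then $|\tilde a|\le1$ and $\tilde V\le2V+C\varepsilon$.*

*Proof.* The quantity $1-|\Phi'(z)|$ is comparable to $(1+|z|)^{1-2\nu}$, and $\psi$ and $\tilde\psi$ have the same sign. Lemma 2.2(6) thus gives $1\pm\tilde\psi\le C(1\pm\psi)$. For large $C_2$ it follows that

$$
(1-\tilde\rho)(1\pm\tilde a)\ge(1-\rho)(1\pm a)+\tfrac12\rho(1\pm\psi).
$$

In particular, $1-|\tilde a|\ge\frac12(1-|a|)+\frac12\rho(1-|\psi|)\ge0$.

Where $|r|\le2dM$, this implies $\tilde s\ge cs$ with $c$ independent of $C_2$. So $\tilde N\le(C/C_2)N\le N$ there, if $C_2$ is large. Elsewhere $\tilde N\le\tilde M\le|r|$. In both cases $E_{\tilde N}(r)\le E_N(r)$.

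The vector $e$ is unchanged, and Lemma 2.2(1) gives

$$
(1-\tilde\rho)\int_\Omega(|r|-r\tilde a)\le\int_\Omega(|r|-rp)\le(1-\rho)\int_\Omega(|r|-ra)+C\varepsilon.
$$

The claim follows by writing $E_N(r)-ra=(E_N(r)-|r|)+(|r|-ra)$ and using $1-\rho\ge\frac12$. ∎

Given $\gamma<\gamma_*$, choose $\delta\in(0,1)$ so small that

$$
\gamma_*-\delta(2+2\mu/n)\ge(1+3\delta)\gamma.
$$

Set

$$
\nu=\frac12+\frac{2(\gamma_*+2)}\delta,\qquad J=\Big\lfloor\frac{\gamma_*}\delta-1-\frac{2\mu}n\Big\rfloor,\qquad Q=L^2+\|y\|_{L^1}.
$$

All constants now depend only on $\Omega$, $\mu$, and $\gamma$. Let $R_0$ be a sufficiently large constant of this kind.

**Algorithm 2. Path-following method for $(\mathcal P)$.**

1. Set $R=k^{1/(1+3\delta)}$. If $R<R_0$ or $Q=0$, return $(0,0)$.
2. Set $h^n=R^{\delta-2}$, $x=0$, and $a=0$.
3. For $j=0,\dots,J$:
   - Set $\rho_j=C_2^{-j}/R$, $\varepsilon_j=QR^{-j\delta}$, and $\lambda_j=\varepsilon_j/\rho_j$.
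   - If $j\ge1$, replace $a$ as in Lemma 4.1.
   - Apply Algorithm 1 $\lceil R^{1+2\delta}\rceil$ times with these parameters.
4. Return $(x,p)$.

*Proof of Theorem 2.1.* Since $\mathcal G(0,0)\le Q$, we may assume $R\ge R_0$ and $Q>0$. The levels $\lambda_j$ then decrease, and $c/R\le\theta_j\le1/R$ because $J$ is fixed.

In the initial state, $\|e\|\le CL$ and $N\le\rho_0M$. By (2.3), $\int_\Omega E_N(y)\le\|y\|_{L^1}+C\varepsilon_0$. Thus $V\le C\varepsilon_0$.

We show by induction that stage $j$ starts with $V\le C\min\{Q,R^\delta\varepsilon_j\}$ and ends with $V\le b\varepsilon_j$. As long as $V\le CQ$, estimates (2.1) and (3.1) give

$$
\|r\|_{L^1}\le\mathcal J_1(x)\le\|y\|_{L^1}+\mathcal G(x,p)\le CQ.
$$

Since $\lambda_jh^n\ge QR^{-\gamma_*-2}$, the choice of $\nu$ yields $\Lambda\le CR^{\delta/2}$. Furthermore,

$$
\frac{\theta_j^2}{h^n}\le R^{-\delta},\qquad\frac{\theta_j^5L^2h^{2\mu}}{\varepsilon_j}\le R^{-\gamma_*+2\delta\mu/n+j\delta}\le R^{-\delta}.
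$$

Hence $\Xi\le CR^{-\delta/2}\le c_2$, and Theorem 3.4 applies. It preserves the bound on $V$, and it reduces $V$ by $\theta_j\varepsilon_j$ per step until $V\le b\varepsilon_j$.

This level is reached within the stage, because $R^{1+2\delta}\theta_j\varepsilon_j\ge cR^{2\delta}\varepsilon_j$ exceeds the initial value of $V$. By Lemma 4.1, the next stage starts with $V\le C\varepsilon_j=CR^\delta\varepsilon_{j+1}$. This completes the induction.

At termination,

$$
\mathcal G(x,p)\le C\varepsilon_J\le CQR^{-\gamma_*+\delta(2+2\mu/n)}\le CQk^{-\gamma}.
$$

Throughout the run, $\|H\|\le1+CL^2/\lambda_j\le CR^{\gamma_*}$. By Lemma 3.3, the number of linear systems is at most $CR^{1+2\delta}\log R\le R^{1+3\delta}=k$. Each system is accompanied by a bounded number of applications of $K$ and $K^*$. ∎

## 5. Lower bound and examples

### 5.1. A lower bound

Consider a deterministic method that knows $\Omega$, $\mu$, $\alpha$, and $y$, but learns about $K$ only through queries. In query $t$ it uses the earlier answers to choose $\alpha_t>0$, a bounded operator $W_t=W_t^*\ge0$, and functions $g_t,w_t\in L^2$. It receives

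$$
u_t=(\alpha_tI+K^*W_tK)^{-1}(K^*g_t+w_t)\quad\text{and}\quad Ku_t. \tag{5.1}
$$

Its output after $k$ queries may be any function of the answers.

The choice $W_t=0$ provides applications of $K$ and $K^*$, so the model includes Algorithm 2. It also includes the semismooth Newton, reweighted least squares, and alternating direction methods in [6]. System (1.1) costs one query if the active set has positive measure. Otherwise $B$ becomes invertible after a rank-one modification, and two queries suffice.

**Theorem 5.1.** *Let $\mu>0$. There is $c=c(\Omega,\mu)>0$ with the following property. For every such method, every $\alpha>0$, and every $k\ge1$, there are $K$ and $y$ with $\|K\|_\mu\le1$ and $\|y\|_{L^1}\le1/\alpha$ for which the output $x^k$ satisfies*

$$
\mathcal J_\alpha(x^k)-\mathcal J_\alpha(x_\alpha)\ge\frac\alpha2\|x^k-x_\alpha\|^2\ge\frac c\alpha\,k^{-5-8\mu/n}.
$$

*Proof.* Place $Ck^4$ translates of a smooth bump in $\Omega$, with disjoint supports, width $ck^{-4/n}$, and height $ck^{-4\mu/n}$. Choose the height so that every combination with coefficients in $[-2,2]$ has $C^\mu$ norm at most one. Each bump has $L^1$ norm $m_0=ck^{-4-4\mu/n}$.

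Put $a=64k^2m_0$; we may assume $a\le1$. Let $\varphi_0$ be a sum of $64k^2$ bumps, and set

$$
Z=\frac a{4k\alpha},\qquad y=Z\varphi_0.
$$

For each $j=1,\dots,2k-1$, reserve $256k^2+1$ further groups of $8k$ bumps.

*Choice of a block.* Given $W=W^*\ge0$ and at most $3k$ test functions, we construct combinations $\varphi_j$ and $\chi_j$ of the bumps reserved for $j$. They will have disjoint supports and coefficients in $[-1,1]$, be orthogonal to the test functions, and satisfy

$$
\begin{gathered}
\langle W\varphi_j,\chi_j\rangle=0,\qquad\langle W\varphi_j,\varphi_j\rangle=\langle W\chi_j,\chi_j\rangle,\\
\|\varphi_j\|_{L^1}\ge a,\qquad\|\chi_j\|_{L^1}\le8km_0.
\end{gathered} \tag{5.2}
$$

Call a combination admissible if it uses a single group, has coefficients in $[-1,1]$, and is orthogonal to the test functions. Let $\chi$ maximize $\langle W\chi,\chi\rangle$ among all admissible combinations.

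In each of the other $256k^2$ groups, take a vertex $\xi_i$ of the polytope of admissible combinations orthogonal to $W\chi$. There are at most $4k$ equations, so at least $4k$ coefficients of $\xi_i$ equal $\pm1$. Averaging over signs shows that some choice of

$$
\varphi_j=(16k)^{-1}\sum_i\pm\xi_i
$$

satisfies $\langle W\varphi_j,\varphi_j\rangle\le\langle W\chi,\chi\rangle$. Taking $\chi_j=\tau\chi$ with a suitable $\tau\in[0,1]$ gives (5.2).

*Construction of the operator.* Put $\chi_0=\varphi_{2k}=\chi_{2k}=0$. For orthonormal functions $e_1,\dots,e_{2k}$ to be chosen, define

$$
Ke_j=(\varphi_{j-1}+\chi_{j-1})+(\chi_j-\varphi_j),
$$

and let $K$ vanish on their orthogonal complement. Then $\|K\|_\mu\le1$. Let $K_t$ agree with $K$ on $e_1,\dots,e_t$ and vanish on the complement of these functions.

When query $t$ is made, choose $e_t$ orthogonal to the earlier $e_i$ and $u_i$. Choose block $t$ with $W=W_t$ and the test functions

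$$
g_t,\qquad W_t\varphi_i,\ W_t\chi_i\quad(0\le i<t),\qquad p_i:=g_i-W_iK_iu_i\quad(1\le i<t).
$$

Answer the query using $K_t$ in (5.1).

After the output is known, choose the remaining $e_j$ orthogonal to $u_1,\dots,u_k$ and $x^k$. Choose the remaining blocks with $W=0$ and test functions $p_1,\dots,p_k$.

All answers are correct for the final operator. Indeed, $Ku_t=K_tu_t$, and $p_t$ is orthogonal to every block with index greater than $t$. The function $K_tu_t$ is a combination of earlier blocks and $\chi_t-\varphi_t$. The choice of test functions and (5.2) therefore give $\langle p_t,\varphi_t+\chi_t\rangle=0$. Hence $K^*p_t=K_t^*p_t$, and so $\alpha_tu_t=K^*p_t+w_t$, which is (5.1).

*The minimizer.* Let $a_j=\|\varphi_j\|_{L^1}$ and $b_j=\|\chi_j\|_{L^1}$, so that $\sum_jb_j\le a/4$. For $0\le j<2k$, define $\tau_j\ge0$ by

$$
\tau_ja_j=\sum_{i=j+1}^{2k}(\alpha Z+b_{i-1}+b_i)\le a.
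$$

Then $p=\sum_{j<2k}(\tau_j\operatorname{sign}\varphi_j-\operatorname{sign}\chi_j)$ satisfies $|p|\le1$. For $\bar x=Z\sum_je_j$ we have

$$
K^*p=\alpha\bar x,\qquad y-K\bar x=-2Z\sum_j\chi_j.
$$

Thus $\mathcal G(\bar x,p)=0$ and $x_\alpha=\bar x$. Since $x^k$ is orthogonal to $e_{k+1},\dots,e_{2k}$,

$$
\|x^k-x_\alpha\|^2\ge kZ^2=c\,\alpha^{-2}k^{-5-8\mu/n}.\qquad∎
$$

### 5.2. Examples

On a Lipschitz domain, $H^m$ with $m>n/2$ embeds into $C^\mu$ for every $\mu<m-n/2$. If $K$ maps boundedly into $H^m$, Theorem 2.1 therefore gives every exponent $\gamma<3+4m/n$. All three test problems of [6] are covered.

| Problem in [6] | Mapping property of $K$ | Attainable exponents |
|---|---|---|
| `deriv2` | into $H^2(0,1)$ | every $\gamma<11$ |
| `heat` | into $C^\mu$ for every $\mu$ | every $\gamma<\infty$ |
| inverse source problem | into $H^2((0,1)^2)$ | every $\gamma<7$ |

For `heat`, the mapping property holds because the convolution kernel, extended by zero, is smooth with bounded derivatives.

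## 6. Conclusion

For operators mapping into $C^\mu$, the $L^1$ data fitting problem can be solved by a Newton method without an initial guess and without the dual regularization of [6]. For deterministic methods in the model (5.1), the supremum of the uniformly attainable exponents lies between $5+4\mu/n$ and $5+8\mu/n$. We have not determined its exact value. The constants have not been optimized, and we make no claim about practical efficiency.

## Appendix A. Proof of Lemma 2.2

Write $\omega=\lambda h^n$ and $f(r,M)=M\Phi(r/M)$, and let $\mathcal F(r,A)$ be the functional minimized in (2.2). The perspective $f$ is jointly convex, and $f_M=\varpi(r/M)>0$. So $\mathcal F$ is jointly convex, and it is strictly convex in $A$.

The components of $P$ are linearly independent on $T$. Hence $\int_Tf\ge\Phi(0)\int_T|AP|$ grows linearly in $A$, and a unique minimizer exists. The functional $\mathcal F$ is smooth in $A$ and under bounded perturbations of $r$. The implicit function theorem now gives the smoothness of $\Psi_T$ and the formula for its gradient.

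By polar decomposition, a change of the basis $P$ leaves $M$ unchanged and alters $\Psi_T$ by a constant. We may therefore assume that the minimizer at the given $r$ is $A=I$. With $M=|P|$ and $z=r/M$, the optimality condition and its trace read

$$
\int_T\varpi(z)\frac{PP^\top}{M}=\omega I,\qquad\int_T\varpi(z)M=d\omega. \tag{A.1}
$$

*Part 1.* The integral bounds follow from (A.1), because $\kappa(M+|r|)^2\le C\varpi M$ and $|r|-r\psi\le\varpi M$. Write $1=w^\top P$ with $w\in\mathbb R^d$, so that $1/M\le|w|$. Then

$$
\omega|w|^2=\int_T\varpi/M\le Ch^n|w|.
$$

Thus $M\ge1/|w|\ge c\lambda$.

*Parts 2 and 3.* Take a direction $(\varphi,X)$ with $X$ symmetric, and let $|X|$ be the Frobenius norm. The derivatives of $|AP|$ in this direction satisfy $|\dot M|\le M|X|$ and $\ddot M\ge0$. The second derivative of $\mathcal F$ is

$$
\int_T\big(\kappa(\varphi-z\dot M)^2+\varpi\ddot M\big)+\omega|X|^2. \tag{A.2}
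$$

By part 1, $\int_T\kappa z^2\dot M^2\le C\omega|X|^2$. So (A.2) is at least $c([\varphi]_T^2+\omega|X|^2)$. It equals $[\varphi]_T^2$ for $X=0$.

Its minimum over $X$ is $\Psi_T''[\varphi,\varphi]$, attained at the derivative $X_\varphi$ of the minimizing matrix. This proves part 2, and with part 1 it also gives

$$
\omega|X_\varphi|^2\le C[\varphi]_T^2\le C\omega\|\varphi/M\|_\infty^2. \tag{A.3}
$$

Part 3 follows.

*Part 4.* We have

$$
f_{rr}=\kappa=c_\nu M^{2\nu-1}(M^2+r^2)^{-\nu},\qquad f_{rM}=-z\kappa,\qquad f_{MM}=z^2\kappa.
$$

With $S=M+|r|$, it follows that

$$
|\partial_r^i\partial_M^jf|\le C\kappa S^{2-i}M^{-j}\quad\text{if }i+j\in\{2,3\}\text{ or }(i,j)=(0,1).
$$

The first three derivatives of $A\mapsto|AP|$ at $I$ have norm at most $CM$. For directions $\zeta_i=(\varphi_i,X_i)$, the chain rule therefore gives

$$
|\mathcal F'''[\zeta_1,\zeta_2,\zeta_3]|\le C\int_T\kappa S^2\prod_{i=1}^3\Big(\frac{|\varphi_i|}S+|X_i|\Big)+C\omega\prod_{i=1}^3|X_i|. \tag{A.4}
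$$

Take $X_i=X_{\varphi_i}$. Then $\mathcal F''[\zeta_i,(0,X)]=0$ for every $X$. Differentiating $\Psi_T''[\varphi_2,\varphi_3]=\mathcal F''[\zeta_2,\zeta_3]$ thus shows that

$$
\Psi_T'''[\varphi_1,\varphi_2,\varphi_3]=\mathcal F'''[\zeta_1,\zeta_2,\zeta_3].
$$

In (A.4), estimate the first factor in the supremum norm and the other two by the Cauchy–Schwarz inequality. Part 1 and (A.3) give the claim.

*Part 5.* Write $\pi=w^\top P$, so that $|\pi|\le|w|M$. By (A.1),

$$
\omega|w|^2=\int_T\varpi\pi^2/M.
$$

Let $C_3\ge1$. The set where $1+z^2\le C_3\Lambda$ contributes at most $CC_3\Lambda[\pi]_T^2$.

On the complement, $|z|\ge1$ and $\varpi M\le C|r|(C_3\Lambda)^{1/2-\nu}$. By the definition of $\Lambda$, this set contributes at most $\omega|w|^2/2$ if $C_3$ is a large constant. Absorbing this term proves part 5.

*Part 6.* The function $\mathcal E(A)=\int_T\big(f(r,|AP|)-|r|\big)$ is nonnegative and convex, with gradient $\omega I$ at $I$. Let $\tilde A$ be the minimizer for $\tilde\lambda$ in the same basis. Since $\Phi(z)-|z|\le\varpi(z)$, the trace identity in (A.1) for $\tilde\lambda$ gives $\mathcal E(\tilde A)\le d\omega$. By convexity,

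$$
\omega(\operatorname{tr}\tilde A-d)\le\mathcal E(\tilde A)\le d\omega.
$$

Hence $\tilde M\le(\operatorname{tr}\tilde A)M\le2dM$. ∎

## Appendix B. Proof of Lemma 3.1

In this proof the constants $c$ and $C$ do not depend on $c_0$. Let $\omega_T=\sup_T|M(r+v)/M-1|\le1/16$. On the cell $T$, put

$$
\chi=\frac{1-q^2}s,\qquad j=\frac{|g|}s+2\omega_T,\qquad w=\frac{\vartheta\chi}2-\vartheta-j.
$$

Since $\vartheta/s\le c_0^2\le1/64$ and $|g|\le s/4$, we have $|w|\le1/2$.

By (3.2) and $1-|q|\ge(1-q^2)/2$,

$$
s^+/s\ge1-\vartheta+\vartheta\chi/2-|g|/s.
$$

The right-hand side lies in $[0,2]$, and $M/M^+\ge1-\omega_T$. Therefore

$$
N^+\le N^\sharp:=\frac N{1+w}\le2N.
$$

*A pointwise estimate.* Let $q^\sharp$ attain the maximum in $E_{N^\sharp}(r+v)$, and put $\zeta=|q^\sharp-q|\le2$. Strong concavity gives

$$
q^\sharp r+\frac N2\big(1-(q^\sharp)^2\big)\le E_N(r)-\frac N2\zeta^2.
$$

Since $|(q^\sharp)^2-q^2|\le2\zeta$, it follows that

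$$
Y\le\zeta|v|-\frac N2\zeta^2+\zeta|N^\sharp-N|+\frac{1-q^2}2\big(N^\sharp-N+\vartheta N\big).
$$

We have $N^\sharp-N\le-Nw+2Nw^2$ and $\zeta|N^\sharp-N|\le N\zeta^2/4+4Nw^2$. Hence

$$
Y\le\zeta|v|-\frac N4\zeta^2+Ns\Big(\vartheta\chi-\frac{\vartheta\chi^2}4+\frac{\chi j}2+\frac{5w^2}s\Big).
$$

The terms in $\chi^2$ cancel upon inserting

$$
\vartheta\chi\le\frac{\vartheta\chi^2}{16}+4\vartheta,\qquad\frac{\chi j}2\le\frac{\vartheta\chi^2}8+\frac{j^2}{2\vartheta},\qquad\frac{5w^2}s\le\frac{w^2}{12\vartheta}\le\frac{\vartheta\chi^2}{16}+\frac\vartheta4+\frac{j^2}{4\vartheta}.
$$

Furthermore, $Ns=c_0\rho M$ and $|g|\le s|v|/(4M)$, so $Ns\,g^2/s^2\le c_0gv/4$. Finally, $\zeta|v|-N\zeta^2/4\le\min\{v^2/N,2|v|\}$. With $m(v)=\min\{v^2/M,|v|\}$ we arrive at

$$
Y\le\frac{2s}{c_0\rho}\,m(v)+\frac{c_0\,gv}\vartheta+c_0\rho M\Big(5\vartheta+\frac{6\omega_T^2}\vartheta\Big). \tag{B.1}
$$

*Integration.* Let $\Omega_0$ be the set where $|r+\tau v|\le2M$ for some $\tau\in[0,1]$. Outside $\Omega_0$, the values $r$ and $r+v$ have the same sign and exceed $N$ and $N^+$ in modulus. So $Y=0$ there.

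At a point of $\Omega_0$, the inequality $|r+\tau v|\le3M$ holds on a $\tau$-interval of length at least $\min\{1/2,M/|v|\}$. On this interval $\kappa(r+\tau v)\ge c/M$, and hence $\bar\kappa v^2\ge c\,m(v)$. Also $|r|\le2M+|v|$, which gives $gv\ge c(1-|a|)m(v)$. By (3.3),

$$
\int_{\Omega_0}s\,m(v)\le C\,D(v).
$$

Because $\vartheta\le c_0^2\rho$, the first two terms of (B.1) have integral at most $Cc_0D(v)/\vartheta$ over $\Omega_0$.

For the last term, note that $M\le m(v)\le C\bar\kappa v^2$ on $\Omega_0\cap\{|r|>4M\}$. Together with (2.3), this gives

$$
\int_{\Omega_0\cap T}M\le C\lambda h^n+C\int_T\bar\kappa v^2.
$$

By (3.4), $\lambda h^n\omega_T^2\le C\int_T\bar\kappa v^2$. Summing over the cells and using (3.3), we conclude that

$$
\int_\Omega Y\le Cc_0\Big(\frac{D(v)}\vartheta+\vartheta\varepsilon\Big).
$$

Choosing $c_0\le1/8$ with $Cc_0\le1/4$ completes the proof. ∎
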